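# Triangulated sandwich approximations for any number of objectives: a random modification of the criterion space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandwich algorithms enclose the Pareto front of a convex multi-objective (MO) problem between two polyhedra. Their cost depends on the number of weighted sum problems solved and on the number of faces stored. The best possible order of the number of faces has been known only for a fixed number of objectives. We show that for any $p\ge2$ objectives with values in $[0,1]$ and any additive error $\varepsilon\in(0,1]$, the front is sandwiched by two translates of a simplicial polytope with at most $(C/\varepsilon)^{(p-1)/2}$ vertices and $(Cp/\varepsilon)^{(p-1)/2}$ faces, where $C$ is an absolute constant. A randomized algorithm finds this polytope with $(C/\varepsilon)^{(p-1)/2}$ exactly solved weighted sum problems and an expected $(p/\varepsilon)^{O(p)}$ operations on real numbers. Up to the value of $C$, the numbers of weighted sum problems and vertices are optimal in the worst case, and the number of faces is optimal among triangulated approximations. The same size bounds hold for approximating any convex body in $\mathbb R^p$ within a factor $1+\varepsilon$ about its centroid. The polytope is the convex hull of random points, and its analysis uses the slicing theorem of Klartag and Lehec.

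**Keywords:** Convex multi-objective, sandwich algorithm, weighted sum scalarization, combinatorial complexity, random polytopes

## 1 Introduction

A convex multi-objective (MO) problem with $p\ge2$ objectives has the form

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in\mathcal X,$$

where $\mathcal X$ and all $f_i$ are convex. A decision maker is interested in the nondominated points of the criterion space $\mathcal Y=f(\mathcal X)$, which form the Pareto front [1]. Weighted sum scalarization (WSS) explores this front by minimizing $w^\top f(x)$ for nonnegative weights $w$.

WSS sandwich algorithms [2, 3, 4] use the optimal points to build an inner approximation (IPS) and the supporting halfspaces to build an outer approximation (OPS). The next weight is usually the normal of a facet of the IPS, selected by solving a distance linear program (LP) for each facet. Koenen et al. [5] simplify the dominated part of the criterion space, so that fewer uninformative facets arise. For MO linear programs (MOLPs) with fixed $p$, they bound the number of WSS problems by counting faces with McMullen's upper bound theorem [6]. Their experiments show that the distance LPs can take up nearly all of the running time; see also [7].

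A sandwich algorithm thus has two costs: WSS problems and faces. Convergence analyses count iterations, and under various assumptions obtain the order $\varepsilon^{-(p-1)/2}$ for fixed $p$ [8, 9, 10]. For the number of faces, the upper bound theorem then only gives an exponent that is quadratic in $p$. This raises the question of how large an explicit approximation of the front must be when there are many objectives.

Two lines of research on convex bodies give partial answers. Both start from the constructions of Dudley [11] and of Bronshteyn and Ivanov [12].

The first line controls the dimension, but counts only vertices. Improving on Barvinok [13], Naszódi et al. [14] show that $(C/\varepsilon)^{(p-1)/2}$ vertices suffice, with $C$ absolute. Combined with [6], this bounds the number of faces by roughly $(C/\varepsilon)^{p^2/4}$.

The second line counts all faces, but fixes the dimension. Removing a logarithmic factor from [15], Arya et al. [16] show that $O(\varepsilon^{-(p-1)/2})$ faces suffice, where the hidden constant depends on $p$. For the number of facets alone, and again for fixed $p$, there are refinements in terms of surface area [17] and volume [18].

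This work has three contributions.

First, we control all faces and the dimension together. Every convex body in $\mathbb R^p$ is approximated within a factor $1+\varepsilon$ about its centroid, for $0<\varepsilon\le1$, by a simplicial polytope with at most

$$(C/\varepsilon)^{(p-1)/2}\ \text{vertices}\qquad\text{and}\qquad(Cp/\varepsilon)^{(p-1)/2}\ \text{faces}$$

(Theorem 4.2). This contains the bounds of both [14] and [16]. The same proof gives a bound on all faces in terms of surface area.

Second, for objectives with values in $[0,1]$ we obtain a sandwich of this size from $(C/\varepsilon)^{(p-1)/2}$ exactly solved WSS problems and an expected $(p/\varepsilon)^{O(p)}$ operations on real numbers (Theorem 4.3).

Third, we prove matching lower bounds for WSS problems, for vertices, and for the simplices of a triangulated boundary (Theorem 6.1). We also give MOLPs for which every inner approximation spanned by vertices of $\mathcal Y$ needs $(c/\varepsilon)^{p^2/16-O(p)}$ faces to reach error $\varepsilon$ (Theorem 6.3).

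The construction draws random points in a thin shell, with a density that becomes infinite at the inner wall. It is a continuous counterpart of the layers in [15, 16], and like [16] it balances a primal volume against a polar volume. For a ball, closely related hulls are the beta-star polytopes of Godland et al. [19]. We count facets and vertices by the classical methods of Rényi and Sulanke [20] and Efron [21]. The dependence on $p$ rests on the slicing theorem of Klartag and Lehec [22].

## 2 Notation

Throughout, $d=p-1$ and $0<\varepsilon\le1$. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line. Since $p\le2d$, a factor $C^p$ can be absorbed into $(C/\varepsilon)^{d/2}$.

Let $\mathbf 1$ be the all-ones vector, $\pi$ the orthogonal projection onto $\mathbf 1^\perp$, and $W=\{w\ge0\mid\mathbf 1^\top w=1\}$. Let $\|\cdot\|$ be the Euclidean norm, and let $B_1$ and $B_2$ be the unit balls of the $\ell_1$ norm and the Euclidean norm. The volume $\kappa_p$ of $B_2$ satisfies $c^p\le p!\,\kappa_p^2\le(2\pi)^p$.

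For a compact convex set $A$, let $h_A(u)=\max_{y\in A}u^\top y$. For a convex body $B$ with $0$ in its interior, the polar body $B^\circ=\{u\mid h_B(u)\le1\}$ has volume $\frac1p\int_{S^{p-1}}h_B(u)^{-p}\,du$. Define

$$S_B(A)=\lim_{t\downarrow0}\frac{\operatorname{vol}(A+tB)-\operatorname{vol}(A)}{t}.$$

This is $p$ times a mixed volume, so it is monotone in $A$. For a full-dimensional polytope it equals $\sum_Fh_B(u_F)\Delta_F$, where facet $F$ has outer unit normal $u_F$ and $d$-dimensional volume $\Delta_F$ [23, Section 5.1].

A polytope is simplicial if all its facets are simplices. Its number of faces is then at most $2^p$ times its number of facets.

We assume that $\mathcal X$ is compact, that $f$ is continuous, and that the objectives are scaled such that $\mathcal Y\subseteq[0,1]^p$. WSS problems are solved exactly, with ties broken arbitrarily. We use the modified criterion space of [5] with upper bound $3\cdot\mathbf 1$, which is the convex set

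$$\mathcal Y_{MCS}=(\mathcal Y+\mathbb R^p_+)\cap[0,3]^p .$$

**Definition 2.1.** A polytope $P$ is an *$\varepsilon$-sandwich* if $\mathcal Y+\varepsilon\mathbf 1\subseteq P\subseteq\mathcal Y_{MCS}$.

In that case $P$ is an inner approximation and $P-\varepsilon\mathbf 1$ is an outer approximation.

## 3 WSS sandwich algorithm

Section 3.1 describes the procedure that collects points of $\mathcal Y$, and Section 3.2 bounds its number of iterations.

### 3.1 General steps

We use the largest distance rule of Solanki et al. [2]. The candidate weights come from a grid, so that no facets are needed at this stage. Let $q=\lceil4p/\varepsilon\rceil$ and $W_q=W\cap q^{-1}\mathbb Z^p$. This grid has $\binom{q+d}{d}\le(C/\varepsilon)^d$ elements.

0. **Initialize.** Solve the WSS problem for any $w^0\in W_q$, and let $y^0\in\mathcal Y$ be the point found. Set $n=1$.

1. **Determine the distance.** Let $\mathrm{OPS}=\{o\in[0,1]^p\mid(w^i)^\top o\ge(w^i)^\top y^i\text{ for all }i<n\}$. Find a pair $(w^n,o^n)$ that attains
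$$\delta_n=\max_{w\in W_q,\ o\in\mathrm{OPS}}\ \Big(\min_{i<n}w^\top y^i-w^\top o\Big).$$

2. **Stop or expand.** If $\delta_n\le\varepsilon/2$, stop. Otherwise solve the WSS problem for $w^n$ to obtain $y^n$, increase $n$ by one, and return to step 1.

### 3.2 Number of WSS problems

The packing argument below goes back to [11, 12] and, for adaptive methods, to Kamenev [8]. Scaling the weights by $p$ keeps the constant absolute.

**Lemma 3.1.** *Let $0<\eta\le1$. Suppose that pairs $(w^i,z^i)\in W\times[0,1]^p$ satisfy $(w^i-w^j)^\top(z^j-z^i)\ge\eta$ for all $i\ne j$. Then there are at most $C^p\eta^{-d/2}$ pairs.*

*Proof.* Let $a^i=\pi(z^i-pw^i)$. As $w^j-w^i\in\mathbf 1^\perp$, the inequality $\|a+b\|^2\ge4a^\top b$ gives $\|a^i-a^j\|^2\ge4p\eta$. Hence the open balls in $\mathbf 1^\perp$ of radius $\sqrt{p\eta}$ around the $a^i$ are disjoint. Each has volume at least $\eta^{d/2}$ and lies in $\pi(3pB_1)$.

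The volume of a convex body is at least $1/p$ times the length of a chord times the volume of the projection along that chord. The body $3pB_1$ has volume at most $(6e)^p$ and a chord of length $6\sqrt p$ parallel to $\mathbf 1$. So its projection has volume at most $C^p$. □

**Theorem 3.1.** *The procedure solves at most $(C/\varepsilon)^{d/2}$ WSS problems, and on termination*

$$\mathcal Y+\tfrac{3\varepsilon}4\mathbf 1\subseteq\operatorname{conv}\{y^i\}+\mathbb R^p_+.\tag{1}$$

*Proof.* The sequence $\delta_n$ is nonincreasing and at most $1$. Fix $\delta\le1$ and consider the expansions with $\delta_n\in(3\delta/4,\delta]$. Call expansion $n$ *inner* if $(w^n)^\top(y^n-o^n)\le\delta_n/2$, and *outer* otherwise.

If $i<n$ are both inner, then $(w^n)^\top(y^i-y^n)\ge\delta_n/2$ and $(w^i)^\top(y^n-y^i)\ge0$. Thus the pairs $(w^n,y^n)$ of the inner expansions satisfy Lemma 3.1 with $\eta=\delta/4$.

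If $i<n$ are both outer, then $(w^i)^\top(o^n-o^i)\ge(w^i)^\top(y^i-o^i)>\delta_i/2$. The definition of $\delta_i$, applied to the pair $(w^n,o^i)$, gives

$$(w^n)^\top o^i\ge\min_{l<i}(w^n)^\top y^l-\delta_i\ge(w^n)^\top o^n+\delta_n-\delta_i .$$

Adding these inequalities yields $(w^n-w^i)^\top(o^i-o^n)\ge\delta_n-\delta_i/2\ge\delta/4$. So Lemma 3.1 also applies to the pairs $(w^n,o^n)$ of the outer expansions. Summing over $\delta=(3/4)^j\ge\varepsilon/2$ proves the first claim.

Now let $y\in\mathcal Y$ and $w\in W$, and choose $w'\in W_q$ with $\|w-w'\|_1\le\varepsilon/4$. Since $y\in\mathrm{OPS}$, on termination some $y^i$ satisfies $(w')^\top(y^i-y)\le\varepsilon/2$, and hence $w^\top(y^i-y)\le3\varepsilon/4$. The separation theorem gives (1). □

## 4 Methodology

The convex hull of the points $y^i$ can have far too many faces (Section 6.2). In Section 4.1 we replace it by a random polytope, and in Section 4.2 we state the resulting algorithm. Section 4.3 proves its properties.

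### 4.1 Random modification

Let $K$ and $B$ be convex bodies in $\mathbb R^p$, with $0$ in the interior of $B$. Here $K$ is the set to be approximated and $B$ is the set of permitted errors. Define the convex function

$$\tau(y)=\min\{t\ge0\mid y\in K+tB\}.$$

Let $k=2p+1$ and $\lambda>0$. Let $\mu$ be the measure with density

$$\rho(y)=\begin{cases}\lambda\,\tau(y)^{-k}&\text{if }0<\tau(y)<1,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Let $\Pi$ be a Poisson process with intensity measure $\mu$. The *random modification* of $K$ is $P=\operatorname{conv}\Pi$.

Where $K$ is flat, its caps are large, and the boundary of $P$ stays in the sparse outer part of the shell. Where $K$ is sharply curved, its caps are small, and the boundary of $P$ sinks until the density is high enough. Thus no local information about the shape of $K$ has to be computed.

### 4.2 Algorithm

In Algorithm 1, $C_0$ is an absolute constant that is fixed in the proof of Theorem 4.3.

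**Algorithm 1** Randomly modified criterion space

**Input:** $\varepsilon$. **Result:** a simplicial $\varepsilon$-sandwich.

1. Obtain the points $y^i$ with the procedure of Section 3.1.
2. Set $K=(\operatorname{conv}\{y^i\}+\mathbb R^p_+)\cap[0,2]^p$ and $B=[-\varepsilon/4,\varepsilon/4]^p$.
3. Set $\lambda=\varepsilon^{-(p+1)/2}$ and $s=\sqrt{\varepsilon/(C_0p)}$.
4. Draw the points of a new copy of $\Pi$ that satisfy $\tau\ge s$.
5. Enumerate the facets of their convex hull $P$. Return to line 4 as soon as more than $(C_0p/\varepsilon)^{d/2}$ facets have been found.
6. If $K\not\subseteq P$, or if $P$ has more than $(C_0/\varepsilon)^{d/2}$ vertices, return to line 4.
7. Output $P+\frac\varepsilon4\mathbf 1$.

### 4.3 Properties of the random modification

Until Section 4.3.4, the bodies $K$ and $B$ and the number $\lambda$ are arbitrary.

#### 4.3.1 The modification is a simplicial polytope

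**Lemma 4.1.** *Almost surely, $P$ is a simplicial polytope with $K\subseteq\operatorname{int}P$ and $P\subseteq K+B$.*

*Proof.* The last inclusion is immediate. Choose $\gamma>0$ with $4\gamma B_2\subseteq B$, and let $0<s<1$. For a unit vector $u$, let $y_u$ maximize $u^\top y$ over $K$. The ball with center $y_u+2\gamma su$ and radius $\gamma s$ lies in both $\{0<\tau\le s\}$ and $\{u^\top y\ge h_K(u)+\gamma s\}$. It contains a cube of the grid with side $\gamma s/\sqrt p$.

Let $s\downarrow0$ with everything else fixed. The set $\{0<\tau\le s\}$ contains $O(s^{-p})$ grid cubes, each of $\mu$-measure $\Omega(s^{p-k})$. With probability tending to one, all of them contain a point of $\Pi$. In that case the closure of $P$ contains $K+\gamma sB_2$.

So almost surely $K+s'B\subseteq\operatorname{int}P$ for some $s'>0$. Then $P$ is the convex hull of the finitely many points of $\Pi$ with $\tau>s'$. Almost surely no $p+1$ points of $\Pi$ lie in a hyperplane, so $P$ is simplicial. □

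#### 4.3.2 Sections of the density

For $u\in S^{p-1}$ and $t>0$, let

$$H(u,t)=\{y\mid u^\top y=h_K(u)+t\,h_B(u)\}.$$

This hyperplane supports $K+tB$, so the minimum of $\tau$ on it is $t$. For $0<t<1$ define

$$G(u,t)=h_B(u)\int_{H(u,t)}\rho,\qquad m(u,t)=\int_t^1G(u,t')\,dt',\qquad v(u,t)=\frac{G(u,t)\,t^k}{\lambda\,h_B(u)}.$$

Here $m$ is the $\mu$-measure of the halfspace beyond $H(u,t)$. The quantity $v$ is the integral of $\rho$ over $H(u,t)$ divided by its maximum there.

Let $\Delta$ be the volume of the simplex spanned by $p$ independent points of $H(u,t)$ with density proportional to $\rho$. Write $D_j(u,t)=\mathbb E\,\Delta^j$.

We need the following result.

**Slicing theorem** ([22]; see [24, Section 2.5] for the equivalent form used here). *If a random vector $Z$ in $\mathbb R^p$ has a density proportional to a log-concave function $Q$, then $\det\operatorname{Cov}Z\le C^p\left(\int Q/\sup Q\right)^2$.*

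Our densities need not be log-concave, so we lift them to one dimension higher. For related reductions, see Bobkov [25].

**Lemma 4.2.** *For all $u$ and $0<t<1$, it holds that $c^pv^2/p!\le D_2\le C^pv^2/p!$.*

*Proof.* Identify $H(u,t)$ with $\mathbb R^d$, with the origin at a minimizer of $\tau$. Let $U=H(u,t)\cap\{\tau<1\}$ and $\phi=\tau/t$. Then $\phi$ is convex and $\phi\ge\phi(0)=1$. Put

$$I_j=\int_U\phi^{-j}\,dx,\qquad M=\int_U(x,1)(x,1)^\top\phi^{-k}\,dx,$$

so that $v=I_k$. Let $\Sigma$ be the covariance matrix of the density $\phi^{-k}/I_k$. Then $\det M=I_k^p\det\Sigma$. Expanding the square of the determinant that defines $\Delta$ gives $D_2=(p/d!)\det\Sigma$. It therefore suffices to show that $c^pI_k^2\le\det\Sigma\le C^pI_k^2$.

*Lower bound.* The density is at most $1/I_k$, so its entropy is at least $\log I_k$. Gaussians maximize entropy for a given covariance. Hence $(2\pi e)^d\det\Sigma\ge I_k^2$.

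*Upper bound.* On the cone $\{(z,s)\mid s>0,\ z/s\in U\}$ in $\mathbb R^p$, define

$$Q(z,s)=s^d\exp\big(-s\,\phi(z/s)\big).$$

The perspective of a convex function is convex, so $Q$ is log-concave. Substituting $z=sx$ and using $k=2d+3$, we obtain

$$\int Q=(2d)!\,I_{k-2},\qquad\int(z,s)(z,s)^\top Q=(2d+2)!\,M,\qquad\sup Q=(d/e)^d .$$

Let $Z$ have density $Q/\int Q$. Given $x$, the coordinate $s$ has a gamma distribution with shape $2d+1$. So every linear functional $\ell$ satisfies

$$\operatorname{Var}\ell(Z)\ge\mathbb E\operatorname{Var}(\ell(Z)\mid x)=\frac{\mathbb E\big[\mathbb E(\ell(Z)\mid x)^2\big]}{2d+1}\ge\frac{(\mathbb E\,\ell(Z))^2}{2d+1}.$$

By the matrix determinant lemma, $\det\mathbb E[ZZ^\top]\le(2d+2)\det\operatorname{Cov}Z$. The slicing theorem and $(2d)!\le(2d)^{2d}$ now give

$$\det M\le C^p\left(\frac{I_{k-2}}{(2d+1)(2d+2)}\right)^{p}\left(\frac{(2d)!\,I_{k-2}}{(d/e)^d}\right)^2\le C^pI_{k-2}^{\,p+2}.\tag{3}$$

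It remains to compare $I_{k-2}$ with $I_k$. Along a ray from the origin, convexity gives $r\phi'(r)\ge\phi(r)-1$. Integrating by parts and dropping the nonnegative boundary term, we find

$$d\int r^{d-1}\phi^{-j}\,dr\ge j\int r^d\phi'\phi^{-j-1}\,dr\ge j\int r^{d-1}\big(\phi^{-j}-\phi^{-j-1}\big)\,dr .$$

Integration over all rays yields $I_{j+1}\ge(1-d/j)I_j$. Taking $j=2d+1$ and $j=2d+2$ shows that $I_{k-2}\le4I_k$. Together with (3), this gives $\det\Sigma\le C^pI_k^2$. □

**Lemma 4.3.** *If $t\le1/2$, then $t\,G(u,t)\le8k\,m(u,t)$.*

*Proof.* Let $z$ maximize $u^\top y$ over $K+B$, and let $0\le\theta\le t/k$. The map $y\mapsto y'=(1-\theta)y+\theta z$ sends $H(u,t)$ to $H(u,t+\theta(1-t))$. It multiplies $d$-dimensional volumes by $(1-\theta)^d\ge3/4$.

If $y\in H(u,t)$ and $\tau(y)<1$, then $\tau(y')<1$ and $\tau(y')\le\tau(y)+\theta\le(1+1/k)\tau(y)$. Thus $\rho(y')\ge\rho(y)/e$, and

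$$G(u,t+\theta(1-t))\ge G(u,t)/4 .$$

The second argument on the left ranges over an interval of length at least $t/(2k)$. Integrating over this interval proves the claim. □

#### 4.3.3 Number of vertices and facets

For a facet $F$ of a polytope that contains $K$ in its interior, define $t_F>0$ by $F\subseteq H(u_F,t_F)$. The next lemma converts a count of vertices into a sum over facets.

**Lemma 4.4.** *Every polytope $P$ with $K\subseteq\operatorname{int}P$ satisfies*

$$\int_{\mathbb R^p\setminus P}\tau^{-k}\,dy\le\sum_Ft_F^{1-k}\,h_B(u_F)\,\Delta_F .$$

*Proof.* First let $K$ and $B$ be smooth with positive curvature. Then $(u,t)\mapsto\nabla h_K(u)+t\nabla h_B(u)$ is a diffeomorphism from $S^{p-1}\times(0,\infty)$ onto $\mathbb R^p\setminus K$, and $\tau=t$ in these coordinates. Its Jacobian is $J=h_B(u)\det(R_K+tR_B)$, where $R_K$ and $R_B$ are the positive definite Hessians of $h_K$ and $h_B$ on $u^\perp$.

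The vector field $b=\nabla h_B(u)$ takes values in $B$ and satisfies

$$b^\top\nabla\tau=1,\qquad\operatorname{div}b=\partial_t\log J=\operatorname{tr}\big((R_K+tR_B)^{-1}R_B\big)\le d/t .$$

Therefore $\operatorname{div}(\tau^{1-k}b)\le-(k-p)\tau^{-k}\le-\tau^{-k}$. Apply the divergence theorem outside $P$. The flux at infinity vanishes because $k>p$. On a facet $F$ we have $\tau\ge t_F$ and $u_F^\top b\le h_B(u_F)$, which gives the inequality.

In general, approximate $K$ and $B$ by such bodies [23, Section 3.4]. The numbers $t_F$ and $h_B(u_F)$ converge, and $\tau$ converges pointwise. Fatou's lemma completes the proof. □

We can now prove the main estimate.

**Theorem 4.1.** *Let*

$$N=\lambda\,S_B(K+B)+\frac{p!\,\operatorname{vol}(B^\circ)}{\lambda}.$$

*The random modification $P$ has in expectation at most $C^pN$ vertices and at most $C^p\sqrt{p!}\,N$ facets. Moreover, for $0<s<1/2$,*

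$$\Pr\big(K+sB\not\subseteq\operatorname{int}P\big)\le C^p\sqrt{p!}\,N\,s^{p+1}.\tag{4}$$

*Proof.* We first express both counts as integrals over hyperplanes, and then split the domain in two.

A set of $p$ points of $\Pi$ spans a facet with outer normal $u$ exactly when the halfspace beyond them contains no point of $\Pi$. By the Mecke formula [26, Section 3.2], the expected sum over such sets is $1/p!$ times an integral with respect to $\mu^p$, weighted by the probability $e^{-m}$ of this event. The Blaschke–Petkantschin formula [26, Theorem 7.2.7] rewrites Lebesgue measure on $p$-tuples with a chosen orientation as $d!\,\Delta\,du\,dh$ times Lebesgue measure on $p$-tuples in the hyperplane $\{u^\top y=h\}$. Here $dh=h_B(u)\,dt$. Consequently, for measurable $\chi\ge0$ and $j\in\{0,1\}$,

$$\mathbb E\sum_F\chi(u_F,t_F)\,\Delta_F^j=\int\chi\,D_{j+1}\,d\omega,\qquad d\omega=\frac1p\,e^{-m}G^ph_B^{1-p}\,dt\,du,\tag{5}$$

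with integration over $S^{p-1}\times(0,1)$. In particular,

$$\mathbb E[\text{facets}]=\int D_1\,d\omega\le\int\sqrt{D_2}\,d\omega,\tag{6}$$

$$\int h_BD_2\,d\omega=\mathbb E\,S_B(P)\le S_B(K+B).\tag{7}$$

A point of $\Pi$ is a vertex exactly when it lies outside the convex hull of the other points. So the Mecke formula, Lemma 4.4 and (5) give

$$\mathbb E[\text{vertices}]=\mathbb E\,\mu(\mathbb R^p\setminus P)\le\int\lambda t^{1-k}h_BD_2\,d\omega.\tag{8}$$

Let $\Omega_1=\{(u,t)\mid t\ge1/2,\ G\ge1\}$, and let $\Omega_2$ be the rest of the domain.

**1. Contribution of $\Omega_1$.** Here $1/v\le2^k\lambda h_B$. The lower bound in Lemma 4.2 gives

$$\sqrt{D_2}=\frac{D_2}{\sqrt{D_2}}\le C^p\sqrt{p!}\,\frac{D_2}{v}\le C^p\sqrt{p!}\,\lambda h_BD_2 .$$

By (7), the contribution to (6) is at most $C^p\sqrt{p!}\,\lambda S_B(K+B)$. Also by (7), the contribution to (8) is at most $2^k\lambda S_B(K+B)$.

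**2. Contribution of $\Omega_2$.** The upper bound in Lemma 4.2 and the definition of $v$ give

$$\sqrt{D_2}\le\frac{C^p}{\sqrt{p!}}\,v,\qquad\lambda t^{1-k}h_BD_2\le\frac{C^p}{p!}\,tG\,v.\tag{9}$$

Since $k=2p+1$,

$$v\,d\omega=\frac1{p\lambda}\,e^{-m}(tG)^{p+1}\,t^p\,h_B^{-p}\,dt\,du .$$

On $\Omega_2$, either $G<1$ or Lemma 4.3 applies. In both cases $1+tG\le9k(1+m)$, and therefore

$$e^{-m}(1+tG)^{p+2}\le(9k)^{p+2}\,e\,(p+2)!\le C^p(p!)^2 .$$

It follows that for $0<s\le1$,

$$\int_{\Omega_2\cap\{t\le s\}}(1+tG)\,v\,d\omega\le C^p(p!)^2\,\frac{\operatorname{vol}(B^\circ)}\lambda\,s^{p+1}.\tag{10}$$

Take $s=1$ and use (9). The contribution to (8) is at most $C^pp!\operatorname{vol}(B^\circ)/\lambda$, and the contribution to (6) is at most $\sqrt{p!}$ times this quantity.

Adding the two contributions proves both bounds on the expectations.

Finally, $K+sB\not\subseteq\operatorname{int}P$ requires a facet with $t_F\le s$. For $s<1/2$, the set $\{t\le s\}$ lies in $\Omega_2$. So (5), (9) and (10) bound the expected number of such facets by the right-hand side of (4). □

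#### 4.3.4 Every convex body has a small simplicial approximation

**Theorem 4.2.** *Let $K\subseteq\mathbb R^p$ be a convex body, with $p\ge2$ and $0<\varepsilon\le1$.*

1. *If the centroid of $K$ is the origin, there is a simplicial polytope $P$ with $K\subseteq P\subseteq(1+\varepsilon)K$ that has at most $(C/\varepsilon)^{d/2}$ vertices and at most $(Cp/\varepsilon)^{d/2}$ faces.*
2. *Let $R$ be the radius of a ball with the same surface area as $K+\varepsilon B_2$. There is a simplicial polytope $P$ with $K\subseteq P\subseteq K+\varepsilon B_2$ that has at most $(CR/\varepsilon)^{d/2}$ vertices and at most $(CpR/\varepsilon)^{d/2}$ faces.*

*Proof.* Choose $\lambda$ to minimize $N$, so that $N^2=4\,p!\,S_B(K+B)\operatorname{vol}(B^\circ)$. By Markov's inequality, with positive probability both counts in Theorem 4.1 are at most three times their bounds. Since $\sqrt{p!}\le p^{d/2}$, it remains to estimate $N$.

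For part 1, take $B=\varepsilon K$. Then $S_B(K+B)=p\varepsilon(1+\varepsilon)^d\operatorname{vol}(K)$ and $\operatorname{vol}(B^\circ)=\varepsilon^{-p}\operatorname{vol}(K^\circ)$. For a body with its centroid at the origin, the Blaschke–Santaló inequality [23] states that $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\kappa_p^2$. Hence $N\le C^p\varepsilon^{-d/2}$.

For part 2, take $B=\varepsilon B_2$. Then $S_B(K+B)=\varepsilon p\kappa_pR^d$ and $\operatorname{vol}(B^\circ)=\varepsilon^{-p}\kappa_p$. Hence $N\le C^p(R/\varepsilon)^{d/2}$. □

#### 4.3.5 Performance of Algorithm 1

We count operations in the real-number model, where drawing a uniform or Poisson random variable is one operation.

**Theorem 4.3.** *For every convex MO problem as in Section 2, Algorithm 1 returns a simplicial $\varepsilon$-sandwich with at most $(C/\varepsilon)^{d/2}$ vertices and at most $(Cp/\varepsilon)^{d/2}$ faces. It solves at most $(C/\varepsilon)^{d/2}$ WSS problems and performs in expectation $(p/\varepsilon)^{O(p)}$ further operations.*

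*Proof.* An accepted polytope satisfies $K\subseteq P\subseteq K+B$. By (1), we have $\mathcal Y+\frac{3\varepsilon}4\mathbf 1\subseteq K$. Therefore

$$\mathcal Y+\varepsilon\mathbf 1\subseteq P+\tfrac\varepsilon4\mathbf 1\subseteq K+[0,\varepsilon/2]^p\subseteq\mathcal Y_{MCS}.$$

Lines 5 and 6 enforce the size bounds, and Theorem 3.1 bounds the number of WSS problems.

Next we bound the number of trials. We have $S_B(K+B)\le S_B([-1,3]^p)\le C^p\varepsilon$ and $p!\operatorname{vol}(B^\circ)=(8/\varepsilon)^p$, so $N\le C^p\varepsilon^{-d/2}$. For some absolute $C_1\ge1$, the three bounds in Theorem 4.1 are thus at most

$$(C_1/\varepsilon)^{d/2},\qquad(C_1p/\varepsilon)^{d/2},\qquad(C_1p/\varepsilon)^{d/2}s^{d}.$$

Take $C_0=16C_1$. Each of the following events then has probability at most $4^{-d}\le1/4$:

- $\operatorname{conv}\Pi$ has too many vertices;
- $\operatorname{conv}\Pi$ has too many facets;
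- $K+sB$ is not contained in the interior of $\operatorname{conv}\Pi$.

If none of them occurs, the points with $\tau\ge s$ have the same hull as $\Pi$, and the trial is accepted. So the expected number of trials is at most four.

Finally we count operations. An LP with at most $p+1$ variables and $n'$ constraints can be solved in expected time $p^{O(p)}n'$ [27]. Line 1 solves one such LP per grid weight and iteration. The set $K$ is the convex hull of the corners of the boxes $[y^i,2\cdot\mathbf 1]$, of which there are $(C/\varepsilon)^{O(p)}$. Hence $\tau(y)$ is also the value of such an LP:

$$\tau(y)=\frac4\varepsilon\max\{u^\top y-\beta\mid\|u\|_1\le1,\ \beta\ge u^\top z\text{ for all corners }z\}.$$

For line 4, draw a Poisson process of constant intensity $\lambda s^{-k}$ on $[-1,3]^p$. Keep each point with $s\le\tau<1$ with probability $(s/\tau)^k$, and discard all other points. The expected number of points drawn is $4^p\lambda s^{-k}=(p/\varepsilon)^{O(p)}$.

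The points are almost surely in general position. So gift wrapping [28] performs line 5 in time polynomial in $p$, the number of points and the facet limit. Line 6 compares each corner with each facet. □

## 5 Instances

We describe two instances that are used for the lower bounds.

### 5.1 Paraboloid

Let $\mathcal X=[-\frac14,\frac14]^p\cap\mathbf 1^\perp$ and

$$f(x)=x+\Big(\frac12+\frac{\|x\|^2}p\Big)\mathbf 1 .$$

The objectives are convex and take values in $[0,1]$. For $\bar x\in\mathcal X$, the weight $w(\bar x)=(\mathbf 1-2\bar x)/p$ lies in $W$, and

$$w(\bar x)^\top\big(f(x)-f(\bar x)\big)=\|x-\bar x\|^2/p.\tag{11}$$

Among parallel sections of a cube the central one is the largest, so $\operatorname{vol}_d\mathcal X\ge2^{-d}/\sqrt p$. A $d$-dimensional ball of radius $\sqrt{p\varepsilon}$ has volume at most $(C\varepsilon)^{d/2}$. Hence at least $(c/\varepsilon)^{d/2}$ such balls are needed to cover $\mathcal X$.

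### 5.2 Moment curve

Let $p\ge8$, $r=\lfloor p/4\rfloor$ and $p_1=p-2r-1$. In the paraboloid instance with $p_1$ objectives, choose a maximal set $x^1,\dots,x^n$ with pairwise distances larger than $\sqrt{p_1\varepsilon}$. By the covering bound, $n\ge(c/\varepsilon)^{(p_1-1)/2}$. For distinct $\theta_1,\dots,\theta_n\in[0,1]$, define

$$z^i=\Big(f(x^i),\ \theta_i,\ \theta_i^2,\ \dots,\ \theta_i^{2r},\ 1-\frac1{2r}\sum_{j=1}^{2r}\theta_i^j\Big)\in[0,1]^p .$$

The instance is the MOLP with $\mathcal Y=\operatorname{conv}\{z^1,\dots,z^n\}$.

## 6 Results

Section 6.1 shows that our size and WSS bounds are optimal up to the value of $C$. Section 6.2 shows what can happen without the random modification.

### 6.1 Matching lower bounds

**Theorem 6.1.** *For the paraboloid instance, the following holds for all $p\ge2$ and $0<\varepsilon\le1$.*

1. *Every $\varepsilon$-sandwich has at least $(c/\varepsilon)^{d/2}$ vertices.*
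2. *Every algorithm that accesses the problem only through WSS problems, and always returns an $\varepsilon$-sandwich, solves at least $(c/\varepsilon)^{d/2}$ of them.*
3. *Every triangulation of the boundary of an $\varepsilon$-sandwich has at least $(cp/\varepsilon)^{d/2}$ simplices of dimension $d$.*

*Proof.* Suppose that $\mathcal Y+\varepsilon\mathbf 1\subseteq\operatorname{conv}\{f(x^1),\dots,f(x^n)\}+\mathbb R^p_+$. By (11), every $\bar x\in\mathcal X$ is within distance $\sqrt{p\varepsilon}$ of some $x^i$. Thus $n\ge(c/\varepsilon)^{d/2}$. Each vertex of an $\varepsilon$-sandwich is componentwise at least some $f(x)$, which proves part 1.

The answers that an algorithm receives are also valid for the MOLP whose criterion space is their convex hull. Its output must therefore lie in that hull plus $\mathbb R^p_+$, and part 2 follows from the same bound.

For part 3, let $P$ be an $\varepsilon$-sandwich. For $x\in\pi(P)$, let $\ell(x)$ be the least $h$ with $x+h\mathbf 1\in P$. Definition 2.1 and (11) give

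$$0\le\ell(x)-\tfrac12-\|x\|^2/p\le\varepsilon\qquad\text{for all }x\in\mathcal X.$$

The projections $\sigma$ of the $d$-simplices on the graph of $\ell$ cover $\mathcal X$, and $\ell$ is affine on each of them. Comparing two points of $\sigma\cap\mathcal X$ with their midpoint shows that this set has diameter at most $2\sqrt{p\varepsilon}$.

Suppose that $\sigma$ contains a point $\bar x\in\frac12\mathcal X$. As $P\subseteq[0,3]^p$, we have $\sigma\subseteq[-3,3]^p$, and so $\bar x+\frac1{24}(\sigma-\bar x)\subseteq\sigma\cap\mathcal X$. Hence $\sigma$ has diameter at most $48\sqrt{p\varepsilon}$. By Hadamard's inequality, its volume is at most $(48\sqrt{p\varepsilon})^d/d!$. Covering $\frac12\mathcal X$ therefore takes at least

$$\frac{4^{-d}\,d!}{\sqrt p\,(48\sqrt{p\varepsilon})^d}\ge(cp/\varepsilon)^{d/2}$$

simplices. □

**Theorem 6.2.** *Every simplicial polytope $P$ with $B_2\subseteq P\subseteq(1+\varepsilon)B_2$ has at least $(cp/\varepsilon)^{d/2}$ facets.*

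*Proof.* Each facet has diameter at most $2\sqrt{(1+\varepsilon)^2-1}\le\sqrt{12\varepsilon}$, and hence volume at most $(12\varepsilon)^{d/2}/d!$. The surface area of $P$ is at least $p\kappa_p\ge(c/p)^{d/2}$. □

### 6.2 Relevance of the modification

**Theorem 6.3.** *In the moment curve instance, let $V$ be any set of vertices of $\mathcal Y$ with $\mathcal Y+\varepsilon\mathbf 1\subseteq\operatorname{conv}V+\mathbb R^p_+$. Then $\operatorname{conv}V+\mathbb R^p_+$ has at least $(c/\varepsilon)^{r(p-2r-2)/2}$ faces.*

*Proof.* Extend the weight $w(x^i)$ with zeros. By (11), every $z^j$ with $j\ne i$ is worse than $z^i$ for this weight by more than $\varepsilon$. So $V$ contains all $z^i$.

Let $I$ be a set of $r$ indices. A strictly positive combination of the last $2r+1$ objectives is constant. Therefore the polynomial $\prod_{i\in I}(\theta-\theta_i)^2$ is, up to an additive constant, a nonnegative combination of these objectives. The corresponding face contains $z^i$ exactly when $i\in I$, so there are at least $\binom nr$ faces.

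Since $r\le2^{p_1-1}$, we have $n/r\ge(c/\varepsilon)^{(p_1-1)/2}$ after decreasing $c$. If $n<r$, the claimed bound is less than one. Otherwise it follows from $\binom nr\ge(n/r)^r$. □

## 7 Discussion

Up to a factor $C^p$, we have determined the worst-case size of a triangulated sandwich for every number of objectives and every accuracy. For a small fixed $\varepsilon$, an inner approximation spanned by vertices of $\mathcal Y$ can need $2^{\Omega(p^2)}$ faces. After a random modification within the tolerance, $C^pp^{p/2}$ faces always suffice. The modification needs no additional WSS problems, and its vertices are weakly dominated by convex combinations of the points already found.

The result has three limitations. First, the constant $C$ inherits the constant of the slicing theorem and has not been optimized, and we make no claim about numerical performance. For fixed $p$ the slicing theorem is not needed, as the elementary bounds on the isotropic constant [24] suffice.

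Second, the running time of Algorithm 1 is polynomial in the worst-case output size. We have not shown that it can be made linear with an absolute constant in the base.

Third, the factor $p^{(p-1)/2}$ is proved to be necessary only for triangulated boundaries. For polytopes with arbitrary facets, the worst-case number of faces lies between $(c/\varepsilon)^{(p-1)/2}$ and $(Cp/\varepsilon)^{(p-1)/2}$, and its exact dependence on $p$ remains open.
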